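# Asymptotic theory of in-context learning by fully parameterized multi-head linear attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear attention is a standard solvable model of in-context learning (ICL). Its sharp finite-sample learning curves are known for a reduced model with one head whose value vector is frozen, so that pretraining becomes ridge regression. We remove this reduction. For any fixed number $H$ of heads, with all value, key and query matrices trained, we determine the limiting test errors of every global minimizer of the nonconvex pretraining objective. The results are rigorous, and cover ridge-regularized training, minimum-norm interpolation and unregularized least squares. For one head we prove the formulas of Lu, Letey, Zavatone-Veth, Maiti and Pehlevan for the full layer, under a condition on the penalty whose constant is sharp. For several heads the learning curves are different. At most one head reads the labels, and the others fit sampling noise. The double-descent peak moves from $d^2$ to $Hd^2$ pretraining contexts, where $d$ is the token dimension, and with many heads interpolation acts as an explicit ridge penalty.

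## I. Introduction

A pretrained Transformer can solve a new task from examples placed in its input [2]. Whether it does so depends on the number of pretraining contexts, their length, and the diversity of their tasks [3]. Lu *et al.* [1] made this dependence precise for linear regression and linear attention. They obtained limiting errors on new and on previously seen tasks when the context length and the number of tasks are of order $d$ and the number of contexts is of order $d^2$.

Their derivation, which is partly heuristic, starts from a parameter reduction. There is one head, and the block $v_{21}$ through which the value matrix reads the covariates is set to zero. The motivation is symmetry. But an empirical risk need not have symmetric minimizers, and parameters that are useless for prediction can still help to fit a finite sample. Does pretraining select the reduced model? If not, what are the learning curves of the full layer, and how do they depend on the number of heads?

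We answer these questions for global minimizers of the pretraining objective.

### A. Related work

**Population risk.** With unlimited pretraining data, optimal single-layer linear attention performs one preconditioned gradient step [4–6]. Population dynamics with several heads are studied in [7]. These analyses do not see the fitting of sampling noise, which drives our results.

**Sharp asymptotics for ICL.** The theory of [1] has been extended to mismatched task covariances [8], low-rank tasks [9] and nonlinear teachers [10]. Its interpolation peak is analyzed in [11], and gradient flow on the empirical risk in [12]. To our knowledge, all these works fix the value direction of a single head. Head specialization under empirical risk minimization is studied in [13] for a different problem, single-location regression with low-rank heads.

**Random matrix methods.** Rigorous risk formulas and local laws are available for a fixed feature distribution [14–16]. In our problem the features are selected using the training data. We take the bordered resolvent and the idea of perturbing by the test covariance from [1]. The sample-dependent fixed point in Lemma 3 is of a standard type [17], and the log-determinant convexity used to solve it appears in [18]. Lemma 4 adapts the small-ball method [19]. That many noise features act as a ridge penalty is known in ordinary regression [20].

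### B. Summary of contributions

1. We reduce pretraining of the full $H$-head layer to an optimization over three scalars, whose minimizers give both test errors (Theorem 1). Above the interpolation threshold we obtain closed forms that involve no penalty (Theorem 2).
2. We prove the learning curves of [1], for the reduced and for the full single-head layer. We also exhibit penalties under which the reduction fails completely (Corollary 1).
3. We determine exactly when additional heads are used, and how they move the double-descent peak (Corollaries 2 and 3).

## II. Problem formulation

### A. Pretraining data

We use the data model of [1]. Tasks $w_1,\dots,w_k$ are drawn independently from $\mathcal N(0,I_d)$. Each of $n$ independent contexts picks a task $w$ uniformly from this pool and contains pairs
$$y_i=w^\top x_i+\epsilon_i,\qquad x_i\sim\mathcal N(0,I_d/d),\quad \epsilon_i\sim\mathcal N(0,\rho),\qquad i\le \ell+1 .$$
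The last label $y=y_{\ell+1}$ is to be predicted. We assume $\rho>0$, and write $g_i=\sqrt d\,x_i$, $g=g_{\ell+1}$ and $\theta=w/\sqrt d$.

### B. Multi-head linear self-attention

Let $Z$ have columns $(x_i,y_i)$, with the last label replaced by zero. The prediction $\hat y$ is the bottom-right entry of
$$Z+\frac1\ell\sum_{h=1}^H \mathsf V_hZ(\mathsf K_hZ)^\top(\mathsf Q_hZ),$$
where all $3H$ matrices in $\mathbb R^{(d+1)\times(d+1)}$ are trained.

Write the last row of $\mathsf V_h$ as $(\sqrt d\,u_h^\top,s_h)$. Let $M_{11}^h$ and $m_{21}^{h\top}$ be the upper-left $d\times d$ and lower-left $1\times d$ blocks of $\mathsf K_h^\top\mathsf Q_h$, and set $\Gamma_h=[M_{11}^{h\top}/d,\ m_{21}^h]$. With the last label still masked,
$$\hat y=\frac1\ell\sum_{h\le H}\sum_{i\le\ell+1}(u_h^\top g_i+s_hy_i)\;g^\top\Gamma_h\binom{g_i}{y_i/\sqrt d}.\tag{1}$$
The value vectors $v_h=(u_h,s_h)$ are the columns of a matrix $V\in\mathbb R^{(d+1)\times H}$, with top block $U$ and last row $s^\top$. We write $\Theta=(V,\Gamma_1,\dots,\Gamma_H)$. The reduced model of [1] is $H=1$, $U=0$.

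### C. Model pretraining

Let $\hat e(\Theta)$ be the mean squared error on the $n$ contexts. For a fixed $\gamma>0$, define
$$\Omega(\Theta)=\|V\|_\gamma^2\cdot\frac1d\sum_h\|\Gamma_h\|_F^2,\qquad \|V\|_\gamma^2=|s|^2+\gamma\|U\|_F^2 .$$
On the reduced model, $\hat e+\lambda\Omega$ is the objective of [1] divided by $n$. The choice $\gamma=1$ gives the Euclidean norm of the value vectors when covariates have unit-variance coordinates. Rescaling $V$ and $\Gamma$ inversely changes neither $\hat y$ nor $\Omega$. In particular, minimizing $\Omega$ among interpolators is equivalent to minimizing the sum of its two factors.

We call a data-dependent sequence $\hat\Theta$ *optimal* if, almost surely as $d\to\infty$, it satisfies the condition for its regime:

- **Ridge** ($\lambda>0$): $(\hat e+\lambda\Omega)(\hat\Theta)\le\inf(\hat e+\lambda\Omega)+o(1)$.
- **Interpolation** ($\lambda=0$, $\lim n/d^2<H$): $\hat e(\hat\Theta)\to0$ and $\Omega(\hat\Theta)\le\inf\{\Omega:\hat e=0\}+o(1)$.
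- **Least squares** ($\lambda=0$, $\lim n/d^2>H$): $\hat e(\hat\Theta)\le\inf\hat e+o(1)$.

Exact global minimizers are optimal.

### D. Evaluation

The error $e^{\rm ICL}(\Theta)$ is the mean squared error on a fresh context with $w\sim\mathcal N(0,I_d)$. The in-distribution generalization error $e^{\rm IDG}(\Theta)$ draws $w$ uniformly from the pool instead. We index these two cases by the functions $\omega(r)=1$ and $\omega(r)=r$, so that $e_1=e^{\rm ICL}$ and $e_r=e^{\rm IDG}$.

## III. Theoretical results

### A. Joint asymptotic limit

We fix $H$ and let $d\to\infty$ with $\ell/d\to\alpha$, $k/d\to\kappa$ and $n/d^2\to\tau$, all in $(0,\infty)$. The spectrum of $R=\frac1k\sum_jw_jw_j^\top$ converges to a Marchenko–Pastur law with mean one, supported in $[0,r_+]$ with $r_+=(1+\kappa^{-1/2})^2$. We denote averages over $r$ under this law by $\langle\cdot\rangle$, and set
$$\mathcal M_\kappa(z)=\Big\langle\frac1{r+z}\Big\rangle,\qquad q=\frac{1+\rho}\alpha,\qquad \eta=\gamma\alpha .$$

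### B. Learning curves of the full attention layer

For $p=(a,\nu_1,\nu_2)\in[0,\infty)^3$, with $\nu_2=0$ if $H=1$, let $\sigma=\sigma(r)=a(r+q)+\nu_1$ and
$$N=a+\eta\nu_1+\eta(H-1)\nu_2,\qquad D=\Big\langle\frac{\sigma}{1+\sigma}\Big\rangle+\frac{(H-1)\nu_2}{1+\nu_2},\qquad L=1+\rho-\Big\langle\frac{ar^2}{1+\sigma}\Big\rangle .$$
Let $\mathcal P^*$ be the set of minimizers of
$$\Phi^*=\min\{NL:\ \lambda N+D/\tau=1\}.\tag{2}$$
Finally, define
$$\mathcal B_\omega=1+\rho-2\Big\langle\frac{ar\omega}{1+\sigma}\Big\rangle+\Big\langle\frac{ar^2\sigma(\omega)}{(1+\sigma)^2}\Big\rangle,\qquad \mathcal D_\omega=\Big\langle\frac{\sigma(r)\sigma(\omega)}{(1+\sigma)^2}\Big\rangle+\frac{(H-1)\nu_2^2}{(1+\nu_2)^2},$$
$$\mathcal E_\omega(p)=\mathcal B_\omega+\frac{\mathcal B_r\,\mathcal D_\omega}{\tau-\mathcal D_r}.\tag{3}$$

**Theorem 1 (Ridge and interpolation).** *Suppose that $\lambda>0$, or that $\lambda=0$ and $\tau<H$. Almost surely the following hold.*

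1. *The optimal value tends to $\lambda\Phi^*$ in the first case. In the second, interpolators exist for large $d$, and $\inf\{\Omega:\hat e=0\}\to\Phi^*$.*
2. *Let $\hat\Theta$ be optimal, scaled so that $\|\hat V\|_\gamma=1$. Every subsequence has a further subsequence along which, for some $p\in\mathcal P^*$,*
$$e^{\rm ICL}(\hat\Theta)\to\mathcal E_1(p),\qquad e^{\rm IDG}(\hat\Theta)\to\mathcal E_r(p),$$
*and, after an orthogonal change of basis among the heads,*
$$\hat s\to\sqrt{a/N}\,(1,0,\dots,0),\qquad \hat U^\top\hat U\to(\alpha/N)\operatorname{diag}(\nu_1,\nu_2,\dots,\nu_2).$$
3. *If $\gamma(1+\rho)\ge1$, in particular if $\gamma=1$, then $\mathcal P^*$ is a single point and $\nu_1=0$. Both errors then converge.*

Thus at most one head reads the labels. The other $H-1$ heads read orthogonal projections of the covariates, with equal strengths.

**Theorem 2 (Least squares).** *Suppose that $\lambda=0$ and $\tau>H$. Put $m=\mathcal M_\kappa(q)$ and $L_\infty=\rho+q(1-qm)$. For every optimal sequence, almost surely $\hat e(\hat\Theta)\to(1-H/\tau)L_\infty$ and*
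$$e^{\rm IDG}(\hat\Theta)\to\frac{\tau L_\infty}{\tau-H},$$
$$e^{\rm ICL}(\hat\Theta)\to1+\rho-2(1-qm)+(1+q)\big(1-2qm-q^2\mathcal M_\kappa'(q)\big)+L_\infty\frac{(1+q)m+H-1}{\tau-H}.$$
*The angle between the label axis and the span of the value vectors tends to zero.*

Subtracting the limits shows that the gap $e^{\rm ICL}-e^{\rm IDG}$ equals that of one head at sample ratio $\tau-(H-1)$. For this gap, each additional head costs $d^2$ contexts.

The main step of the proofs is a lower bound that holds for all $V$ simultaneously. After a vanishing fraction of the tasks is discarded, the optimized loss at fixed $V$ has lower tail $\exp(-cd^{3/2})$. This is enough to cover a net of $\exp(O(d\log d))$ value matrices. The matching upper bound is needed at only one $V$.

### C. Validity of the parameter reduction

**Corollary 1.** *Let $H=1$ and $(\lambda,\tau)\ne(0,1)$.*

1. *If $\gamma(1+\rho)\ge1$, then $|\hat u|/|\hat s|\to0$, and the errors converge almost surely to the functions $e^{\rm ICL}(\tau,\alpha,\kappa,\rho,\lambda)$ and $e^{\rm IDG}(\tau,\alpha,\kappa,\rho,\lambda)$ of [1], read as ridgeless limits when $\lambda=0$. This remains true if $\gamma\ge1/(1+\rho)$ varies with $d$, and if $u=0$ is imposed as in [1].*
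2. *If $\lambda=0$, $\tau<1$ and $\gamma(1+\rho+\alpha r_++\alpha\tau r_+^2/\rho)<1$, then $|\hat s|/|\hat u|\to0$ and both errors tend to $(1+\rho)/(1-\tau)$.*

In the second case the value vector asymptotically ignores the labels, and the layer does worse than predicting zero. This happens for every $\gamma<1/(1+\rho)$ once $\alpha$ is small, so the constant in the first part cannot be lowered.

### D. Recruitment of additional heads and double descent

Write $D_0(a)$ and $L_0(a)$ for $D$ and $L$ at $\nu_1=\nu_2=0$.

**Corollary 2.** *Let $H\ge2$ and $\gamma(1+\rho)\ge1$. If $\lambda=0$ and $1\le\tau<H$, then $\nu_2>0$. If $\lambda>0$ or $\tau<1$, let $a_0$ solve $\lambda a_0+D_0(a_0)/\tau=1$. Then $\nu_2=0$, so that pretraining selects the reduced model, if and only if*
$$\eta\big(\tau\lambda+D_0'(a_0)\big)\ \ge\ (1+\eta\tau\lambda)\Big(1+\frac{a_0L_0'(a_0)}{L_0(a_0)}\Big).\tag{4}$$

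At $\lambda=0$, condition (4) holds for small $\tau$, because $\eta D_0'(0)=\eta(1+q)>1$. It fails as $\tau\uparrow1$, because then $a_0\to\infty$. Additional heads are therefore recruited before one head runs out of capacity.

**Corollary 3.** *Let $\lambda=0$.*

1. *The limiting errors are bounded for $\tau$ in compact subsets of $(0,\infty)\setminus\{H\}$, and are at least $c/|\tau-H|$ near $H$, for some $c>0$. In particular, they do not diverge at $\tau=1$ when $H\ge2$.*
2. *Let $\gamma(1+\rho)\ge1$, and let $H\to\infty$ after $d\to\infty$. The errors converge to the single-head formulas with ridge parameter*
$$\lambda_{\rm eff}=\frac{1-D_0(a_\infty)/\tau}{a_\infty},\qquad a_\infty=\operatorname*{arg\,min}_{a\ge0,\ D_0(a)\le\tau}\big[a+\eta(\tau-D_0(a))\big]L_0(a).$$
*This parameter is strictly positive for every $\tau\ge1$.*

## IV. Discussion

The reduction of [1] is asymptotically exact for one head when $\gamma\ge1/(1+\rho)$. This agrees with the peak near $\tau=1$ observed there for the full single-head layer. With more heads, pretraining can use features that carry no information about the task. They raise the variance above the interpolation threshold, and they absorb residuals below it.

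Our results concern global optima, and do not show that gradient descent finds them. The number of heads is fixed as $d$ grows. The penalty in Theorem 1 acts on the product of the key and query matrices. Penalizing these factors separately would give a different problem, although Theorem 2 would be unaffected.

## References

[1] Y. M. Lu, M. I. Letey, J. A. Zavatone-Veth, A. Maiti, C. Pehlevan, Asymptotic theory of in-context learning by linear attention, arXiv:2405.11751.

[2] T. Brown *et al.*, Language models are few-shot learners, NeurIPS (2020).

[3] A. Raventós, M. Paul, F. Chen, S. Ganguli, Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression, NeurIPS (2023).

[4] K. Ahn, X. Cheng, H. Daneshmand, S. Sra, Transformers learn to implement preconditioned gradient descent for in-context learning, NeurIPS (2023).

[5] A. Mahankali, T. Hashimoto, T. Ma, One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention, ICLR (2024).

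[6] R. Zhang, S. Frei, P. Bartlett, Trained Transformers learn linear models in-context, JMLR 25 (2024).

[7] Y. Zhang, A. Singh, P. Latham, A. Saxe, Training dynamics of in-context learning in linear attention, ICML (2025).

[8] M. Letey, J. Zavatone-Veth, Y. M. Lu, C. Pehlevan, Pretrain–test task alignment governs generalization in in-context learning, arXiv:2509.26551.

[9] K. Takanami, T. Takahashi, Y. Kabashima, Learning linear regression with low-rank tasks in-context, arXiv:2510.04548.

[10] M. Letey, A. Rysmakhanov, Y. M. Lu, C. Pehlevan, J. Zavatone-Veth, What can linear attention learn from nonlinear teachers in-context?, arXiv:2610.10761.

[11] D. Kim, S. Choi, H. Jeon, J. H. Han, Landau theory of quenched criticality in linear in-context learning, arXiv:2608.28059.

[12] R. Bai, H. Huang, Solvable dynamical model of in-context learning, arXiv:2611.00921.

[13] L. Catteau, O. Duranthon, L. Zdeborová, Attention head specialization: phase transitions in sample complexity, arXiv:2611.26228.

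[14] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani, Surprises in high-dimensional ridgeless least squares interpolation, Ann. Statist. 50 (2022).

[15] Z. Fan, R. Ma, E. Paquette, Z. Wang, Anisotropic local law for non-separable sample covariance matrices, arXiv:2602.17960.

[16] R. Ma, T. Misiakiewicz, The anisotropic local law for sample covariance matrices under quadratic-form concentration, arXiv:2609.09440.

[17] S. Wagner, R. Couillet, M. Debbah, D. Slock, Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback, IEEE Trans. Inf. Theory 58 (2012).

[18] F. Barthe, On a reverse form of the Brascamp–Lieb inequality, Invent. Math. 134 (1998).

[19] V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, IMRN (2015).

[20] D. Kobak, J. Lomond, B. Sanchez, The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization, JMLR 21 (2020).

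[21] J. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[22] S. Boucheron, G. Lugosi, P. Massart, Concentration inequalities using the entropy method, Ann. Probab. 31 (2003).

[23] A. Bandeira, M. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023).

---

# SUPPLEMENTARY INFORMATION

## Appendix A: Notation and Probabilistic Tools

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\mathbf e_i$ for coordinate vectors. Positive constants $c,C$ do not depend on $d$. We write $X\prec Y$ if, for all $\delta,K>0$, we have $\mathbb P(|X|>d^\delta Y)\le d^{-K}$ for large $d$.

For matrices of size $O(d)$ and bounded operator norm, $A\approx A'$ means $\|A-A'\|_*=o(d)$, after padding with a bounded number of zero rows and columns. This relation ignores changes of bounded rank. It is preserved by products, and by inverses when these are bounded. It implies that the traces divided by $d$ differ by $o(1)$.

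Besides Gaussian concentration and the Gaussian Poincaré inequality, we use four tools.

**(T1) Hypercontractivity.** For a polynomial $f$ of bounded degree in Gaussian variables, all $L^j$ norms with $1\le j<\infty$ are comparable. In particular $f\prec\|f\|_{L^2}$.

**(T2) Matrix Bernstein.** Consider at most $n$ independent vectors $\chi_\mu$, of dimension at most $d^C$, whose entries are such polynomials. If $\mathbb E|\chi_\mu|^2\le Cd$ and $\|\frac1n\sum\mathbb E\chi_\mu\chi_\mu^\top\|\le C$, then
$$\Big\|\frac1n\sum(\chi_\mu\chi_\mu^\top-\mathbb E\chi_\mu\chi_\mu^\top)\Big\|\prec d^{-1/2}.$$
This follows from [21] after truncating at $|\chi_\mu|^2\le d^{1+\delta}$, using (T1).

**(T3) Lower tails of minima.** Let $f_\mu\ge0$ be independent random continuous functions on a compact set, let $f_0$ be deterministic and continuous, and let $Y=\min_x[f_0(x)+\sum_\mu f_\mu(x)]$. Then
$$\mathbb P(Y<\mathbb EY-\delta)\le e^{-\delta^2/4v},\qquad v=\sup_x\sum_\mu\mathbb Ef_\mu(x)^2 .$$
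Indeed, let $Y^{(\mu)}$ be obtained by replacing $f_\mu$ with an independent copy $f'_\mu$. Corollary 3 of [22] gives this tail whenever $\sum_\mu\mathbb E'(Y^{(\mu)}-Y)_+^2\le v$ almost surely, where $\mathbb E'$ averages over the copies. Here $Y^{(\mu)}-Y\le f'_\mu(\hat x)$ at the original minimizer $\hat x$.

**(T4) Smallest singular values** [23, Section 3]. Let $X$ be a centered $n_1\times n_2$ matrix with jointly Gaussian entries. Let $v_X^2$ be the norm of the covariance matrix of its entries, and $\sigma_X^2=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$. With probability at least $1-e^{-t^2}$,
$$\lambda_{\min}(XX^\top)^{1/2}\ge\lambda_{\min}(\mathbb EXX^\top)^{1/2}-\|\mathbb EX^\top X\|^{1/2}-C\sqrt{v_X\sigma_X}\log^{3/4}(n_1+n_2)-Cv_Xt .$$

## Appendix B: Features and Moment Calculations

**Lemma 1 (Task pool).** *Almost surely, for large $d$, every task is used $(1+o(1))n/k$ times, uniformly, and*
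$$\|R\|\le C,\quad \max_j\big||\theta_j|-1\big|\to0,\quad \max_j\|w_j\|_\infty\le\log d,\quad \sum_j(|\theta_j|^2-1)^2\le C .$$
*For every continuous $f$, we have $\frac1d\operatorname{tr}f(R)\to\langle f\rangle$ and*
$$\max_j|\theta_j^\top f(R)\theta_j-\langle rf\rangle|\to0.\tag{B1}$$
*The same holds after deleting a fixed number of coordinates from all tasks.*

*Proof.* Everything except (B1) follows from standard Gaussian and binomial tails, (T1), and the Marchenko–Pastur theorem. Take $f(r)=1/(r+z)$ with $z>0$, and write $R=R_j+(d/k)\theta_j\theta_j^\top$. Conditionally on $R_j$, the form $\theta_j^\top f(R_j)\theta_j$ differs from $\frac1d\operatorname{tr}f(R_j)$ by a term $\prec d^{-1/2}$. The Sherman–Morrison formula then gives the uniform limit
$$\frac{\mathcal M_\kappa(z)}{1+\mathcal M_\kappa(z)/\kappa}=1-z\mathcal M_\kappa(z)=\langle rf\rangle .$$
These functions $f$, with $z$ rational, span a dense set of continuous functions on any compact interval in $[0,\infty)$. ∎

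**From now on we condition on the tasks and their assignment to contexts.** "Deterministic" objects may depend on them.

Define
$$S=\frac1\ell\sum_{i\le\ell}\binom{g_i}{y_i}\binom{g_i}{y_i}^{\!\top},\qquad \Xi_\theta=\mathbb E[S\mid\theta]=\begin{pmatrix}I&\theta\\\theta^\top&|\theta|^2+\rho\end{pmatrix},\qquad \Xi=\begin{pmatrix}I&0\\0&1+\rho\end{pmatrix}.$$
Let $\psi\in\mathbb R^{H(d+1)}$ have blocks $\psi_h=\sqrt d\,(S-\Xi)v_h$, and put $\psi^+=(\psi,1)$. Let $B=[B_1,\dots,B_H]$ with $B_h=[M_{11}^{h\top}/d^{3/2},\ m_{21}^h/d]$. Then
$$\|V\|_\gamma^2\|B\|_F^2\le\Omega,\quad\text{with equality if all }m_{21}^h=0.\tag{B2}$$
Separating the query token in (1) gives
$$\hat y=g^\top W\psi^++\operatorname{tr}(B\zeta^\top),\qquad W=[B,b],\tag{B3}$$
where $\zeta=[\zeta_1,\dots,\zeta_H]$ and
$$\zeta_h=\frac{\sqrt d}\ell(u_h^\top g)\,[gg^\top-I,\ 0],\qquad b=\sqrt d\sum_h\Big(B_h\Xi v_h+\frac{\operatorname{tr}B_h}\ell u_h\Big).\tag{B4}$$
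Here $\operatorname{tr}B_h$ is the trace of the left $d\times d$ block.

For lower bounds we allow $b$ in (B3) to be arbitrary, and write $\hat e(V,W)$ for the resulting training error. Omitting $\zeta$, define for $\mathcal I\subset[n]$
$$\hat{\mathcal R}_{\mathcal I}=\frac1n\sum_{\mu\in\mathcal I}(y_\mu-g_\mu^\top W\psi_\mu^+)^2,\qquad \mathcal R_\omega=\rho+\mathbb E_\omega|\theta-W\psi^+|^2 .$$
The index $\mu$ refers to a context, so $g_\mu,y_\mu,\theta_\mu$ are its query, target and task. The expectation $\mathbb E_\omega$ is under the test law.

For bounded $V$, Cauchy–Schwarz and (T1) give $\mathbb E\operatorname{tr}(B\zeta^\top)^2\le C\|B\|_F^2/d$, and hence $\mathbb E\|\zeta\|_F^2\le Cd$. Therefore
$$\big|\sqrt{e_\omega}-\sqrt{\mathcal R_\omega}\big|\le\frac{C\|B\|_F}{\sqrt d},\qquad \sup_{\|B\|_F\le1}\frac1n\sum_\mu\operatorname{tr}(B\zeta_\mu^\top)^2\to0.\tag{B5}$$
The second statement holds almost surely for deterministic $V$, by (T2).

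Let $m_\theta=\mathbb E[\psi\mid\theta]$. Wick's formula gives
$$(m_\theta)_h=\sqrt d\binom{s_h\theta}{u_h^\top\theta+s_h(|\theta|^2-1)},\qquad \operatorname{Cov}(\psi_h,\psi_{h'}\mid\theta)=\frac d\ell\Big[(v_h^\top\Xi_\theta v_{h'})\Xi_\theta+\Xi_\theta v_{h'}v_h^\top\Xi_\theta\Big].\tag{B6}$$
By Lemma 1, the second-moment matrix of $\chi=(\sqrt d\,\theta,\psi^+)$ has bounded operator norm, uniformly over bounded $V$. This holds under either test law and on average over the training contexts. Also $\max_\mu|\chi_\mu|^2\le Cd$ for large $d$, since $\|S_\mu\|\le C$ except with probability $e^{-cd}$.

For bounded deterministic $V$ and $A$,
$$\tfrac1d\big(\psi_\mu^{+\top}A\psi_\mu^+-\mathbb E\,\psi_\mu^{+\top}A\psi_\mu^+\big)\prec d^{-1/2}.\tag{B7}$$
To see this, write $S=\Xi_\theta^{1/2}YY^\top\Xi_\theta^{1/2}/\ell$ with $Y$ standard Gaussian. The vector $\psi^+/\sqrt d$ has norm at most $C(1+\|Y\|^2/\ell)$, and its derivative in $Y$ has norm at most $C\|Y\|/\ell$. The Poincaré inequality gives variance $O(1/d)$, and (T1) applies.

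Call a deterministic sequence $(V,\mathcal I)$ *regular* if $|\mathcal I|/n\to1$ and $(s,U^\top U)$ converges. Denote the limit by $(s,P)$, and define the $H\times H$ matrix
$$E(r)=(r+q)ss^\top+P/\alpha .$$
For a matrix-valued function $f$, we write $f(R)$ for the block matrix $(f_{hh'}(R))_{h,h'}$. All statements about regular sequences also hold along subsequences of dimensions.

**Lemma 2 (Moments).** *Along a regular sequence, almost surely,*
$$\frac1n\sum_{\mu\in\mathcal I}\chi_\mu\chi_\mu^\top\approx\mathsf M(R),\qquad \mathbb E_\omega\chi\chi^\top\approx\mathsf M(\omega(R)),\qquad \mathsf M(A)=\begin{pmatrix}A&s^\top\!\otimes A\\ s\otimes A&E(A)\end{pmatrix}.$$
*If $f$ is continuous and symmetric, and a possibly random symmetric matrix satisfies $A\approx f(R)$, then*
$$\frac1n\sum_{\mu\in\mathcal I}\Big|\tfrac1d\psi_\mu^{+\top}A\psi_\mu^+-\langle\operatorname{tr}E(r)f(r)\rangle\Big|\to0.\tag{B8}$$

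*Proof.* By (T2), we may replace the empirical matrix by its expectation. Omitted contexts contribute $o(n)\cdot O(d/n)=o(d)$ in nuclear norm. The constant coordinate, the last coordinate of each head, the rank-one term in (B6), and $\Xi_\theta-I$ contribute $O(1)$. Moreover,
$$v_h^\top\Xi_\theta v_{h'}=\alpha E(0)_{hh'}+O\big(|U^\top\theta|+\big||\theta|^2-1\big|\big)+o(1).$$
The error tends to zero on average, because the average of $|U^\top\theta|^2$ is $O(1/d)$. This proves the first assertions.

Replacing $A$ by $f(R)$ changes (B8) by at most $C\|A-f(R)\|_*/d$. By (B6) and (B7), the quadratic form is then
$$\theta_\mu^\top(s^\top fs)(R)\,\theta_\mu+\langle\operatorname{tr}E(0)f\rangle+O(|U^\top\theta_\mu|)+o(1),\tag{B9}$$
uniformly in $\mu$. Apply (B1). ∎

## Appendix C: A Resolvent Estimate

**Lemma 3.** *Consider at most $n$ independent vectors $z_\mu\sim\mathcal N(0,\Sigma_\mu)$ with*
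$$\|\Sigma_\mu\|\le C\sqrt n,\qquad \operatorname{tr}\Sigma_\mu\le Cn,\qquad \Big\|\frac1n\sum\Sigma_\mu\Big\|\le C .$$
*Let $c\preceq\Lambda\preceq C$ be deterministic and $G=(\frac1n\sum z_\mu z_\mu^\top+\Lambda)^{-1}$. There are deterministic $t_\mu\in(0,1]$ such that $\bar G=(\frac1n\sum t_\mu\Sigma_\mu+\Lambda)^{-1}$ satisfies*
$$t_\mu^{-1}=1+\tfrac1n\operatorname{tr}\Sigma_\mu\bar G+O(n^{-1/4}),\qquad x^\top(G-\bar G)x\prec n^{-1/4}$$
*for every deterministic unit vector $x$.*

*Proof.* We repeatedly use
$$\frac1n\sum(x^\top Gz_\mu)^2\le x^\top Gx\le C.\tag{C1}$$
The gradient of $x^\top Gx$ in the standard Gaussian vector generating $z_\mu$ is $-\frac2n(x^\top Gz_\mu)\Sigma_\mu^{1/2}Gx$. By (C1), $x^\top Gx$ is $Cn^{-1/4}$-Lipschitz. The same is true of $x^\top G_\mu x$, where $G_\mu$ omits $z_\mu$, and hence of $\frac1n\operatorname{tr}\Sigma_\mu G_\mu$.

Put $h_\mu=z_\mu^\top G_\mu z_\mu/n$ and $t_\mu=(1+\mathbb Eh_\mu)^{-1}$. Given $G_\mu$, the variable $h_\mu$ has mean $\frac1n\operatorname{tr}\Sigma_\mu G_\mu$ and $L^4$ fluctuation at most $C\|\Sigma_\mu\|_F/n\le Cn^{-1/4}$. Thus $\|h_\mu-\mathbb Eh_\mu\|_{L^4}\le Cn^{-1/4}$.

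Let $x'=\bar Gx$. The resolvent identity, independence, and $G_\mu z_\mu=(1+h_\mu)Gz_\mu$ give
$$\mathbb E\,x^\top(G-\bar G)x=\frac1n\sum_\mu t_\mu\,\mathbb E\Big[x^\top(G-G_\mu)\Sigma_\mu x'+(h_\mu-\mathbb Eh_\mu)(x^\top Gz_\mu)(z_\mu^\top x')\Big].$$
Since $G-G_\mu=-Gz_\mu z_\mu^\top G_\mu/n$, Cauchy–Schwarz and (C1) bound the first contribution by
$$\frac Cn\Big(\frac1n\sum\|\Sigma_\mu\|^2\,x'^\top\Sigma_\mu x'\Big)^{1/2}\le Cn^{-1/2}.$$
They bound the second by $Cn^{-1/4}(\frac1n\sum x'^\top\Sigma_\mu x')^{1/2}$. Hence $\|\mathbb EG-\bar G\|\le Cn^{-1/4}$.

Gaussian concentration now gives the second claim. The first follows because $|\operatorname{tr}\Sigma_\mu(G-G_\mu)|\le C\|\Sigma_\mu\|$. ∎

## Appendix D: Asymptotic Limits for Fixed Value Vectors

### 1. The limiting objective

We perturb the training objective by $\pi$ times the test error. Let $M=M(r)=tE(r)+\pi E(\omega)+\lambda I$ and define
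$$F_{s,P}(\lambda,\pi)=(t+\pi)(1+\rho)-\big\langle(tr+\pi\omega)^2s^\top M^{-1}s\big\rangle,\qquad t+\frac t\tau\langle\operatorname{tr}E(r)M^{-1}\rangle=1.\tag{D1}$$
For $\lambda>0$ and small $|\pi|/\lambda$, the left side of the second equation increases strictly in $t$. It therefore has a unique root in $(0,1]$.

At $\pi=0$, put $\beta=t\,r\,M^{-1}s$ and
$$\mathcal B_\omega=1+\rho-2\langle\omega\,s^\top\beta\rangle+\langle\beta^\top E(\omega)\beta\rangle,\qquad \mathcal D_\omega=t^2\langle\operatorname{tr}E(\omega)M^{-1}E(r)M^{-1}\rangle .$$
The partial derivatives of the first expression in (D1) with respect to $\pi$ and $t$ are $\mathcal B_\omega$ and $\mathcal B_r$. Those of the left side of the second equation are $-\mathcal D_\omega/(\tau t)$ and $(\tau-\mathcal D_r)/(\tau t)>0$. Hence
$$\partial_\pi F_{s,P}(\lambda,0)=\mathcal B_\omega+\frac{\mathcal B_r\mathcal D_\omega}{\tau-\mathcal D_r}.\tag{D2}$$

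### 2. Positive ridge

**Proposition 1.** *There is $\varepsilon_0>0$, depending only on $\alpha,\kappa,\tau,\rho,H$ and a bound for $\|V\|$, with the following property. Let $\lambda>0$ and $|\pi|\le\varepsilon_0\min(\lambda,1)$. Along a regular sequence, almost surely:*

1. *For deterministic orthogonal projectors $\Pi$ of bounded corank,*
$$\min_{W=W\Pi}\big[\hat{\mathcal R}_{\mathcal I}+\lambda\|W\|_F^2+\pi\mathcal R_\omega\big]\to F_{s,P}(\lambda,\pi).$$
2. *For bounded deterministic $b$,*
$$\liminf\ \min_B\big[\hat{\mathcal R}_{\mathcal I}+\lambda\|B\|_F^2+\pi\mathcal R_\omega\big]\ge F_{s,P}(\lambda,\pi).$$

*Proof.* In part 1, let $\bar\psi=\Pi\psi^+$, viewed in the range of $\Pi$, and $\bar y=y$. In part 2, let $\bar\psi=\psi$ and $\bar y=y-b^\top g$. Condition on the first $\ell$ pairs of every context. The vectors $z_\mu=(\bar y_\mu,\ g_\mu\otimes\bar\psi_\mu)$ are then centered Gaussian, and Appendix B verifies the hypotheses of Lemma 3.

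Let $x$ be the vectorized free parameter. The penalty plus $\pi\mathcal R_\omega$ is a quadratic polynomial in $x$, with bounded linear and constant terms. Its quadratic part is $I_d\otimes\Lambda_0$, where $\Lambda_0=\lambda+\pi\mathbb E_\omega\bar\psi\bar\psi^\top\succeq\lambda/2$ for small $\varepsilon_0$. After adding a large constant $K_0$, it equals $(1,-x)^\top\Lambda(1,-x)$ with $c\preceq\Lambda\preceq C$.

The minimum in question is therefore $1/G_{11}-K_0$. Since $\bar G_{11}\ge c$, Lemma 3 lets us replace $G$ by $\bar G$ with error $o(1)$. This replaces $\hat{\mathcal R}_{\mathcal I}$ in the minimization by
$$\frac1n\sum_{\mu\in\mathcal I}t_\mu\big(\rho+|\theta_\mu-W\psi_\mu^+|^2\big).\tag{D3}$$

We next identify the weights. Put $\hat M(\mathbf t)=\frac1n\sum t_\mu\bar\psi_\mu\bar\psi_\mu^\top+\Lambda_0$. By block inversion, $\bar G$ differs from $0\oplus(I_d\otimes\hat M(\mathbf t)^{-1})$ by a bounded matrix of rank one. Thus, uniformly in $\mu$,
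$$t_\mu^{-1}=1+\frac dn\bar\psi_\mu^\top\hat M(\mathbf t)^{-1}\bar\psi_\mu+o(1).\tag{D4}$$
In particular $t_\mu\ge c\min(\lambda,1)$ for large $d$, with $c$ independent of $\lambda$ and $b$. Define
$$J_\mu(\mathbf t)=\frac dn\,t_\mu\bar\psi_\mu^\top\hat M(\mathbf t)^{-1}\bar\psi_\mu+t_\mu-1 .$$
By (D4), $\max_\mu|J_\mu(\mathbf t)|\to0$. For the root $t$ of (D1), Lemma 2 gives $\hat M(t\mathbf 1)^{-1}\approx M(R)^{-1}$, and then (B8) gives $\frac1n\sum|J_\mu(t\mathbf 1)|\to0$.

The first term of $J_\mu$ is the derivative of $d\cdot\log\det\hat M$ with respect to $\log t_\mu$. By Cauchy–Binet, $\det\hat M$ is a polynomial in the $t_\mu$ with nonnegative coefficients. Its logarithm is therefore convex in $(\log t_\mu)$. Monotonicity of the gradient yields
$$\frac1n\sum(t_\mu-t)\log\frac{t_\mu}t\le\frac1n\sum\big(J_\mu(\mathbf t)-J_\mu(t\mathbf 1)\big)\log\frac{t_\mu}t\to0 .$$
Hence $\frac1n\sum|t_\mu-t|\to0$, and $\frac1n\sum t_\mu\chi_\mu\chi_\mu^\top\approx t\,\mathsf M(R)$.

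In part 1, the minimum with loss (D3) is consequently
$$(t+\pi)(1+\rho)-\tfrac1d\operatorname{tr}(A\hat M^{-1}A^\top)+o(1),$$
where $A\approx s^\top\otimes(tR+\pi\omega(R))$ and $\hat M\approx M(R)$. It converges to $F_{s,P}(\lambda,\pi)$.

In part 2, bound the minimum with loss (D3) from below by minimizing over $b$ too. The same calculation applies if the enlarged quadratic form is uniformly positive. For $x=(x',x_0)$,
$$x_0^2\le\frac Cn\sum_{\mu\in\mathcal I}(x^\top\psi_\mu^+)^2+C|x'|^2 .$$
Thus $\frac1n\sum t_\mu(x^\top\psi_\mu^+)^2+\lambda|x'|^2\ge c\min(\lambda,1)|x|^2$. The term containing $\pi$ removes at most half of this lower bound when $\varepsilon_0$ is small. ∎

### 3. Zero ridge above the threshold

Assume here that $\tau>H$ and $V^\top V=I_H$. Identify $\mathbb R^{H(d+1)}$ with the $(d+1)\times H$ matrices, and let
$$\mathcal W_V=\{X:V^\top X\text{ is symmetric}\}.$$
This subspace has bounded codimension and contains $\psi$. Let $\Pi_V$ project onto $\mathcal W_V\oplus\mathbb R$.

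For $X\in\mathcal W_V$, the symmetric part $T$ of $XV^\top$ satisfies $\|T\|_F^2\ge\|X\|_F^2/2$. Since $\rho>0$, we have $\Xi_\theta\succeq c$ on the pool. Therefore
$$\operatorname{Var}(X\cdot\psi\mid\theta)=\frac{2d}\ell\|\Xi_\theta^{1/2}T\Xi_\theta^{1/2}\|_F^2\ge c\|X\|_F^2.\tag{D5}$$

**Lemma 4.** *Along a regular sequence, almost surely for large $d$, every $W=W\Pi_V$ satisfies $\frac1n\sum_{\mu\in\mathcal I}(g_\mu^\top W\psi_\mu^+)^2\ge c\|W\|_F^2$. The constant does not depend on the sequence.*

*Proof.* The vectors $\phi_\mu=g_\mu\otimes\psi_\mu^+$ lie in a space of dimension $n_0=(H+o(1))d^2$, and we work in this space. Split $\mathcal I=\mathcal I_1\cup\mathcal I_2$ with $|\mathcal I_1|/d^2\to(H+\tau)/2$. For fixed $\delta>0$, let $G=(\frac1n\sum_{\mathcal I_1}\phi_\mu\phi_\mu^\top+\delta)^{-1}$. For $\mu\in\mathcal I_1$ let $h_\mu=\phi_\mu^\top G_\mu\phi_\mu/n$, where $G_\mu\succeq G$ omits context $\mu$.

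Apply (T1) in $g_\mu$, then (B7) in $\psi_\mu$, and finally (D5). Uniformly in $\mu$,
$$h_\mu=\tfrac1n\operatorname{tr}(G_\mu\mathbb E\phi_\mu\phi_\mu^\top)+o(1)\ge\tfrac cn\operatorname{tr}G-o(1).$$
On the other hand, $\sum_{\mathcal I_1}h_\mu/(1+h_\mu)=n_0-\delta\operatorname{tr}G\le n_0$. Since $\lim n_0/|\mathcal I_1|<1$, we get $\operatorname{tr}G\le Cn$ for large $d$, with $C$ independent of $\delta$.

Condition on $\mathcal I_1$. Let $\mathcal T$ be the set of unit vectors $x$ with $\frac1n\sum_{\mathcal I_1}(x^\top\phi_\mu)^2\le\delta$. Only these need attention, and they satisfy $x^\top G^{-1}x\le2\delta$. Symmetrization and contraction, with independent random signs, give
$$\mathbb E\sup_{x\in\mathcal T}\Big|\frac1n\sum_{\mathcal I_2}\big(|x^\top\phi_\mu|-\mathbb E|x^\top\phi_\mu|\big)\Big|\le4\sqrt{2\delta}\ \mathbb E\Big|G^{1/2}\frac1n\sum_{\mathcal I_2}\pm\phi_\mu\Big|\le C\sqrt\delta .$$
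For $x=\operatorname{vec}[B,b]$, the mean $\frac1n\sum_{\mathcal I_2}\mathbb E|x^\top\phi_\mu|$ is at least $c\|B\|_F$ by (D5) and (T1). It is also at least $c|b|-C\|B\|_F$. It is thus bounded below on the unit sphere.

Choose $\delta$ small and apply (T3), with $v\le C/n$. This gives $\min_{\mathcal T}\frac1n\sum_{\mathcal I_2}|x^\top\phi_\mu|\ge c$ for large $d$. Cauchy–Schwarz finishes the proof. ∎

Here $P=I-ss^\top$, so $E(r)\succeq I/\alpha$. At $(\lambda,\pi)=(0,0)$ the equation in (D1) reads $t+H/\tau=1$. By the implicit function theorem, $F_{s,P}$ extends analytically to a neighborhood of $(0,0)$, uniformly over $|s|\le1$, and (D2) still holds.

**Proposition 2.** *There is $\varepsilon_1>0$ such that, for $|\pi|\le\varepsilon_1$ and along every regular sequence with $V^\top V=I_H$, almost surely $\min_W[\hat{\mathcal R}_{\mathcal I}+\pi\mathcal R_\omega]\to F_{s,P}(0,\pi)$.*

*Proof.* Take $\Pi=\Pi_V$ in Proposition 1(1). The minimum has the form
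$$c_0+\pi c_1-(l_0+\pi l_1)^\top(\hat\Sigma+\lambda+\pi\Sigma_\omega)^{-1}(l_0+\pi l_1).$$
Here $\hat\Sigma\succeq c$ by Lemma 4, the test quantities $c_1,l_1,\Sigma_\omega$ are bounded, and $l_0^\top\hat\Sigma^{-1}l_0\le c_0=\frac1n\sum_{\mathcal I}y_\mu^2\le C$. The expression is therefore holomorphic and uniformly bounded on a fixed complex polydisc around $(0,0)$.

It converges to $F_{s,P}$ at the rational points of the open real cone $|\pi|<\varepsilon_0\lambda$. Montel's theorem and the identity theorem give convergence throughout a smaller polydisc. At $\lambda=0$ the restriction $W=W\Pi_V$ is immaterial. ∎

## Appendix E: A Lower Bound Uniform in the Value Vectors

We treat two cases together:

- **(a)** $\lambda>0$, $\mathcal V=\{\|V\|_\gamma=1\}$ and $|\pi|\le\varepsilon_0\min(\lambda,1)$;
- **(b)** $\lambda=0$, $\tau>H$, $\mathcal V=\{V^\top V=I_H\}$ and $|\pi|\le\varepsilon_1$.

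**Proposition 3.** *For each $K$, almost surely, uniformly over $V\in\mathcal V$ and $\|W\|_F\le K$,*
$$\hat e(V,W)+\lambda\|B\|_F^2+\pi\mathcal R_\omega(V,W)\ge F_{s,U^\top U}(\lambda,\pi)-o(1).\tag{E1}$$

*Proof.* For large $d$, the left side is $d^C$-Lipschitz in $(V,b)$. The right side is uniformly continuous in $(s,U^\top U)$. It therefore suffices to take $(V,b)$ in a deterministic net of cardinality $\exp(O(d\log d))$, with $B$ ranging over $\|B\|_F\le K$.

For $\mathcal J\subset[k]$ with $|\mathcal J|\le d^{2/3}$, let $\mathcal I(\mathcal J)$ be the set of contexts whose task lies outside $\mathcal J$. Let
$$\mathcal S(V,\mathcal J)=\big\{B:\ \|B\|_F\le K,\ \ |Bm_{\theta_j}|^2\le\sqrt d\ \text{ for all }j\notin\mathcal J\big\}.$$
Since $\sum_j|Bm_{\theta_j}|^2\le Cd$, at most $C\sqrt d$ tasks violate this bound for a given $B$. These sets therefore cover the ball $\|B\|_F\le K$.

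Let $Y(V,b,\mathcal J)$ be the minimum, over $B\in\mathcal S(V,\mathcal J)$, of the left side of (E1) minus $F_{s,U^\top U}(\lambda,\pi)$, with the training sum restricted to $\mathcal I(\mathcal J)$. Discarding contexts only lowers the loss. It suffices to prove $\liminf\min Y\ge0$, where the minimum runs over the $\exp(O(d\log d))$ triples $(V,b,\mathcal J)$.

*Expectations.* We claim that $\liminf\min\mathbb EY\ge0$. Otherwise, choose offending triples along a subsequence on which $(s,U^\top U)$ converges. By Lemma 1, $(V,\mathcal I(\mathcal J))$ is regular. By (B5), omitting $\zeta$ changes the training loss by $o(1)$ wherever that loss is bounded. Proposition 1(2), or Proposition 2 in case (b), gives $\liminf Y\ge0$ almost surely. Since $Y\ge-C$, Fatou's lemma gives a contradiction.

*Fluctuations.* The residual $y_\mu-\hat y_\mu$ is a Gaussian polynomial of degree at most three, with second moment at most $C(1+|Bm_{\theta_\mu}|^2)$. By (T1), for $B\in\mathcal S(V,\mathcal J)$,
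$$\frac1{n^2}\sum_{\mu\in\mathcal I(\mathcal J)}\mathbb E(y_\mu-\hat y_\mu)^4\le\frac{C\sqrt d}{n^2}\sum_\mu\big(1+|Bm_{\theta_\mu}|^2\big)\le Cd^{-3/2}.$$
Thus (T3) gives $\mathbb P(Y<\mathbb EY-\delta)\le\exp(-c\delta^2d^{3/2})$. A union bound and the Borel–Cantelli lemma complete the proof. ∎

**Lemma 5 (Bounded sublevel sets).** *For every $K_0>1+\rho$ there is $K_1$ such that, almost surely for large $d$, the conditions $V\in\mathcal V$ and $\hat e(V,W)+\lambda\|B\|_F^2\le K_0$ imply $\|W\|_F\le K_1$. In case (b) we require $W=W\Pi_V$.*

*Proof.* First suppose also that $\|W\|_F\le K$. Apply (E1) with $\omega=r$ and a fixed negative $\pi$. For large $d$ it bounds $\mathcal R_r$ by a constant independent of $K$. The penalty bounds $\|B\|_F$ in case (a). In case (b), (D5) gives $c\|B\|_F^2\le\mathcal R_r$. In both cases $|b|\le\sqrt{\mathcal R_r}+C(1+\|B\|_F)$. So $\|W\|_F\le K_1$, with $K_1$ independent of $K$.

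Take $K=K_1+1$. For each $V$ the sublevel set is convex and contains zero. It has no point of norm $K$, and hence none of larger norm. ∎

## Appendix F: Matching Upper Bounds

We now construct actual attention layers, in which $b$ obeys (B4).

**Proposition 4.** *Let $u_h=\sqrt{P_{hh}}\,\mathbf e_h$, where $s$ and the diagonal matrix $P$ do not depend on $d$. Almost surely there are layers with these value vectors and with all $m_{21}^h=0$ such that:*

1. *For a given $\lambda>0$, $\ \hat e+\lambda\|B\|_F^2\le F_{s,P}(\lambda,0)+o(1)$.*
2. *If $E(0)\succ0$ and $\tau<H$, then $\hat e=0$ and $\|B\|_F^2\le\liminf_{\lambda\downarrow0}F_{s,P}(\lambda,0)/\lambda+o(1)$.*

*Proof.* Let $\Pi$ keep coordinates $H+1,\dots,d$ of each $\psi_h$. Let $X$ have rows $g_\mu\otimes\Pi\psi_\mu^+$. For $B$ supported on these columns, define
$$\tilde B_h=B_h-\frac{\operatorname{tr}B_h}{\ell+1}\,\mathbf e_h\mathbf e_h^\top .$$
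Substitution in (B4) gives $b=0$ for $\tilde B$, and $\|\tilde B-B\|_F\le C\|B\|_F/\sqrt d$. The $h$th coordinates of $g$ and $\psi_h$ are $\prec1$ in every context, by Lemma 1 and (B6). Together with (B5), this shows that the training predictions of the layer $\tilde B$ are $(X+\Delta)\operatorname{vec}B$, where $\|\Delta\|=o(\sqrt n)$. Part 1 follows from Proposition 1(1) with $\pi=0$.

For part 2, let $R'$ be $R$ with its first $H$ rows and columns deleted, and put $\tilde\psi_\mu=E(R')^{-1/2}\Pi\psi_\mu^+$. Here $\max_j|U^\top\theta_j|\to0$. By (B6), the averaged second moment of $\Pi\psi^+$ is therefore $E(R')+o(1)$ in operator norm. Using (T2), and then (B9) and (B1) for the shortened tasks, we obtain
$$\Big\|\sum_\mu\tilde\psi_\mu\tilde\psi_\mu^\top\Big\|=(1+o(1))n,\qquad |\tilde\psi_\mu|^2=(H+o(1))d\quad\text{uniformly in }\mu .$$
Given the $\tilde\psi_\mu$, the matrix $\tilde X$ with rows $g_\mu\otimes\tilde\psi_\mu$ is Gaussian, with
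$$\mathbb E\tilde X\tilde X^\top=d\operatorname{diag}(|\tilde\psi_\mu|^2),\qquad \mathbb E\tilde X^\top\tilde X=I_d\otimes\sum_\mu\tilde\psi_\mu\tilde\psi_\mu^\top,\qquad v_{\tilde X}^2=\max_\mu|\tilde\psi_\mu|^2 .$$
By (T4) with $t=d^{1/4}$, we have $\lambda_{\min}(\tilde X\tilde X^\top)^{1/2}\ge(\sqrt H-\sqrt\tau-o(1))d$. Since $E(R')\succeq c$, it follows that $XX^\top\succeq cn$. Hence $(X+\Delta)(X+\Delta)^\top\succeq(1-o(1))XX^\top$.

Let $\mathbf y$ be the vector of targets. There is thus an interpolating layer with squared norm at most
$$(1+o(1))\,\mathbf y^\top(XX^\top)^{-1}\mathbf y\le(1+C\lambda+o(1))\,\mathbf y^\top(XX^\top+n\lambda)^{-1}\mathbf y .$$
The last quadratic form tends to $F_{s,P}(\lambda,0)/\lambda$ by Proposition 1(1). Let $\lambda\downarrow0$. ∎

## Appendix G: The Variational Problem

Suppose $|s|^2+\gamma\operatorname{tr}P=1$. Set $t=\lambda x$ and $\pi=\lambda\varepsilon$ in (D1), and let $\Phi_{s,P}(\lambda,\varepsilon)=F_{s,P}(\lambda,\lambda\varepsilon)/\lambda$. With $M=xE(r)+\varepsilon E(\omega)+I$,
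$$\Phi_{s,P}=(x+\varepsilon)(1+\rho)-\big\langle(xr+\varepsilon\omega)^2s^\top M^{-1}s\big\rangle,\qquad \lambda x+\frac x\tau\langle\operatorname{tr}E(r)M^{-1}\rangle=1.\tag{G1}$$
If the second equation has a finite root at $(\lambda,\varepsilon)=(0,0)$, its derivative in $x$ is positive there. Then $\Phi_{s,P}$ extends smoothly to that point. The derivative $\partial_\varepsilon\Phi_{s,P}(\lambda,0)$ is given by (D2), with $(x,1)$ in place of $(t,\lambda)$ in the definitions of $\mathcal B_\omega$ and $\mathcal D_\omega$.

At $\varepsilon=0$, put $\tilde s=\sqrt x\,s$, $T=xP/\alpha$ and $\Sigma(r)=(r+q)\tilde s\tilde s^\top+T$. Define
$$N=|\tilde s|^2+\eta\operatorname{tr}T,\qquad D=\langle\operatorname{tr}\Sigma(I+\Sigma)^{-1}\rangle,\qquad L=1+\rho-\langle r^2\tilde s^\top(I+\Sigma)^{-1}\tilde s\rangle .$$
Then $x=N$ and $\Phi_{s,P}(\lambda,0)=NL$, and the equation in (G1) becomes $\lambda N+D/\tau=1$. Conversely, every pair $(\tilde s,T)$ with $T\succeq0$ that satisfies this constraint arises in this way.

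**Lemma 6.** *Suppose $\lambda>0$ or $\tau<H$. The minimum of $NL$ over these pairs is attained. Up to a rotation, every minimizer has $\tilde s=\sqrt a\,\mathbf e_1$ and $T=\operatorname{diag}(\nu_1,\nu_2,\dots,\nu_2)$. The minimum is thus $\Phi^*$, and at a minimizer $\partial_\varepsilon\Phi_{s,P}(\lambda,0)=\mathcal E_\omega(p)$. If $\gamma(1+\rho)\ge1$, then $p$ is unique and $\nu_1=0$.*

*Proof.* Multiply $\tilde s\tilde s^\top$ and $T$ by $z>0$. The objective becomes
$$N\Big\langle\min_{\beta\in\mathbb R^H}\big[z(\rho+r-2r\tilde s^\top\beta+\beta^\top\Sigma\beta)+|\beta|^2\big]\Big\rangle .$$
The coefficient of $z$ is at least $\rho$. Hence $L\ge\rho$, and the objective increases strictly with $z$. The feasible set is closed, and it is nonempty, as one sees by taking $\tilde s=0$ and $T$ a multiple of $I$. Since $NL\ge\rho N$, a minimizer exists. Rescaling also shows that we may relax the constraint to $\lambda N+D/\tau\ge1$, and that *no minimizer has slack in the relaxed constraint*.

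Diagonalize $T$, with eigenvalues $\nu_1\le\dots\le\nu_H$. Put $o_h=\tilde s_h^2/(1+\nu_h)$ and $\bar o=\sum_h o_h$. The Sherman–Morrison formula gives
$$L=L_0(\bar o),\qquad N=\sum_h\big[o_h(1+\nu_h)+\eta\nu_h\big],\qquad D=\sum_h\frac{\nu_h}{1+\nu_h}+\Big\langle\frac{r+q}{1+(r+q)\bar o}\Big\rangle\sum_h\frac{o_h}{1+\nu_h}.$$
Suppose $o_h>0$ for some $h$ with $\nu_h>\nu_1$. Move all of $\bar o$ to index $1$. This preserves $L$, lowers $N$ and raises $D$. Now raise $\nu_H$ to restore $N$. The objective is unchanged and the constraint has slack, which is impossible at a minimizer.

So $\tilde s$ lies in the bottom eigenspace of $T$, and we may take $\tilde s=\sqrt a\,\mathbf e_1$. If $\nu_2,\dots,\nu_H$ were unequal, averaging them would preserve $N$ and $L$ and raise $D$. Hence they are equal. Substitution in (D2) gives (3).

Now assume $\eta q=\gamma(1+\rho)\ge1$. If $\nu_1>0$, replace $(a,\nu_1)$ by $(a+\eta\nu_1,0)$. This preserves $N$, does not lower $\sigma(r)$ or $D$, and strictly lowers $L=L_0(a/(1+\nu_1))$. Thus $\nu_1=0$.

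For uniqueness, note that
$$L_0(a)=L_\infty+\Big\langle\frac{r^2/(r+q)}{1+a(r+q)}\Big\rangle .$$
Cauchy–Schwarz gives $2(L_0')^2\le L_0L_0''$, so $1/L_0$ is concave. The set of $(a,\nu_2)$ with $N\le\Phi^*/L_0(a)$ is therefore convex. Since $D$ is strictly concave in these variables, the midpoint of two distinct minimizers would be a minimizer with slack. ∎

## Appendix H: Proofs of the Main Results

### 1. Proof of Theorem 1

Choose $p\in\mathcal P^*$ and the associated $(s,P)$. If $\lambda>0$, Proposition 4(1) and (B2) bound the optimal value by $\lambda\Phi^*+o(1)$.

If $\lambda=0$, delete the heads whose value vector is zero. The remaining $H'$ heads have $E(0)\succ0$, and $\tau=D<H'$. Proposition 4(2), applied to them, gives interpolators with $\Omega\le\Phi^*+o(1)$.

Now take an optimal sequence. By (B2) and Lemma 5, applied with any positive ridge if $\lambda=0$, its matrices $W$ are bounded. By (B5), $e_\omega-\mathcal R_\omega\to0$. Pass to a subsequence along which $(\hat s,\hat U^\top\hat U)\to(s,P)$ and $e_\omega\to\bar e_\omega$ for both test laws. We may also assume that $(\hat e+\lambda\Omega)/\lambda$, or $\Omega$ if $\lambda=0$, tends to some $\Phi'\le\Phi^*$.

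If $\lambda>0$, Proposition 3 gives, for all small rational $\varepsilon$,
$$\Phi'+\varepsilon\,\bar e_\omega\ge\Phi_{s,P}(\lambda,\varepsilon).\tag{H1}$$

If $\lambda=0$, then $\hat e\to0$. Proposition 3 therefore gives (H1) with any rational $\lambda'\in(0,1]$ in place of $\lambda$, for rational $|\varepsilon|\le\varepsilon_0$. At $\varepsilon=0$ this bounds the root $x$ of (G1) by $\Phi'/\rho$. As $\lambda'\downarrow0$, the root increases to a finite root of the equation at zero ridge. By smoothness of $\Phi_{s,P}$ there, (H1) also holds at $\lambda=0$ for small $\varepsilon$.

In both cases, taking $\varepsilon=0$ and using Lemma 6 gives
$$\Phi^*\ge\Phi'\ge\Phi_{s,P}(\lambda,0)\ge\Phi^*.$$
This proves convergence of the optimal value, and shows that $(s,P)$ corresponds to some $p\in\mathcal P^*$. Subtract the equality at $\varepsilon=0$ from (H1), and let $\varepsilon\to0$ from each side. We obtain $\bar e_\omega=\partial_\varepsilon\Phi_{s,P}(\lambda,0)=\mathcal E_\omega(p)$. The remaining claims are in Lemma 6. ∎

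### 2. Proof of Theorem 2

For $V^\top V=I_H$, equation (D1) gives
$$F_{s,P}(0,0)=\Big(1-\frac H\tau\Big)\Big(1+\rho-\Big\langle\frac{r^2|s|^2}{(r+q)|s|^2+(1-|s|^2)/\alpha}\Big\rangle\Big).$$
Its minimum is $F^*=(1-H/\tau)L_\infty$, attained exactly when $|s|=1$. Apply Proposition 4(1) with $v_1=\mathbf e_{d+1}$ and $v_h=\mathbf e_h$ for $h\ge2$, and let $\lambda\downarrow0$. This gives $\inf\hat e\le F^*+o(1)$.

Any layer can be rewritten with orthonormal value vectors by taking linear combinations of its heads. If their span has dimension below $H$, we complete the basis with vectors orthogonal to $\mathbf e_{d+1}$. The prediction (1) is $\sqrt d\,g^\top B$ applied to the stacked vectors $S^+v_h$, where $S^+$ is the symmetric matrix obtained by including the query token in $S$. Since $S^+V\in\mathcal W_V$, we may also project the rows of $B$ onto $\mathcal W_V$ without changing any prediction.

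For an optimal sequence in this form, Lemma 5 bounds $W$. Along a subsequence on which $s$, $\hat e$ and the test errors converge, Proposition 3 in case (b) gives
$$\lim\hat e+\pi\,\bar e_\omega\ge F_{s,P}(0,\pi)$$
for small rational $\pi$. Taking $\pi=0$ shows that $\lim\hat e=F^*$ and $|s|=1$, which is the claim about the angle. Letting $\pi\to0$ from each side shows that $\bar e_\omega$ is given by (D2).

At $|s|=1$ we have $\mathcal B_r=L_\infty$, $\mathcal D_r=H$, $\mathcal D_1=(1+q)m+H-1$ and
$$\mathcal B_1=1+\rho-2\Big\langle\frac r{r+q}\Big\rangle+(1+q)\Big\langle\frac{r^2}{(r+q)^2}\Big\rangle .$$
These give the stated limits. ∎

### 3. Proof of Corollary 1

For $\lambda=0$ and $\tau>1$, set $H=1$ in Theorem 2. Otherwise Theorem 1 gives $\nu_1=0$. Put $\xi=1/a$ and $z=q+\xi$, and evaluate $\mathcal M=\mathcal M_\kappa$ and $\mathcal M'$ at $z$. The constraint in (2) becomes $\xi\mathcal M-\tau\lambda/\xi=1-\tau$, and
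$$\mathcal B_r=\rho+z-z^2\mathcal M-\xi(1-2z\mathcal M-z^2\mathcal M'),\qquad \mathcal D_r=1-2\xi\mathcal M-\xi^2\mathcal M',$$
$$\mathcal B_1=1+\rho-2(1-z\mathcal M)+(1+q)(1-2z\mathcal M-z^2\mathcal M'),\qquad \mathcal D_1=(1+q)(\mathcal M+\xi\mathcal M').$$
This is the self-consistent equation of [1], and (3) becomes its two error formulas.

The layers used for the upper bound have $u=0$, where $\Omega$ does not depend on $\gamma$. Elsewhere $\Omega$ is nondecreasing in $\gamma$. An optimal sequence for a varying $\gamma\ge1/(1+\rho)$, or for the reduced model, is therefore optimal for the full model at $\gamma=1/(1+\rho)$. This proves part 1.

For part 2, put $\bar o=a/(1+\nu_1)$ and $z=\langle\bar o/(1+(r+q)\bar o)\rangle$. The constraint $D=\tau$ gives
$$(1-\tau)N=\eta\tau+\Big\langle\frac{\bar o\,(1-\eta(r+q))}{1+(r+q)\bar o}\Big\rangle\ge\eta\tau+\delta z,\qquad \delta=1-\eta(r_++q).$$
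The hypothesis says that $\delta\rho>\eta\tau r_+^2$. Since $L\ge\max(\rho,\ 1+\rho-r_+^2z)$,
$$(1-\tau)NL\ge\eta\tau(1+\rho)+(\delta\rho-\eta\tau r_+^2)\,z,$$
with equality at $a=0$. The unique minimizer thus has $a=0$. There $\mathcal B_\omega=1+\rho$ and $\mathcal D_\omega=\tau^2$, which gives the claim. ∎

### 4. Proof of Corollary 2

Since $D_0<1$, the constraint forces $\nu_2>0$ when $\lambda=0$ and $\tau\ge1$. In the other cases, $(a_0,0)$ is optimal exactly when it minimizes the convex function $N-a_0L_0(a_0)/L_0(a)$ over the convex set $\{\lambda N+D/\tau\ge1\}$, which has strictly feasible points.

Use the coordinates $(a,(H-1)\nu_2)$. At $(a_0,0)$, the gradients of this function and of the constraint are
$$\big(1+a_0L_0'/L_0,\ \eta\big)\qquad\text{and}\qquad\big(\lambda+D_0'/\tau,\ \lambda\eta+1/\tau\big).$$
All four entries are positive. The Karush–Kuhn–Tucker conditions, with $\nu_2\ge0$ active, are exactly (4). ∎

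### 5. Proof of Corollary 3

For $\tau>H$, part 1 follows from Theorem 2. For $\tau<H$, the constraint $D=\tau$ gives
$$\tau-\mathcal D_r=\Big\langle\frac\sigma{(1+\sigma)^2}\Big\rangle+\frac{(H-1)\nu_2}{(1+\nu_2)^2}.\tag{H2}$$
The feasible point $a=0$, $\nu_h=\tau/(H-\tau)$ shows that $\rho N\le\Phi^*\le\eta(1+\rho)H\tau/(H-\tau)$. On compact subsets of $(0,H)$, the minimizers are therefore bounded and (H2) is bounded below. This bounds the errors.

On the other hand, (H2) is at most $H-\tau$. We also have $\mathcal B_\omega\ge\rho$, $\mathcal D_r\ge\tau^2/H$ by Cauchy–Schwarz, and $\mathcal D_1\ge\mathcal D_r/r_+$. Hence
$$\mathcal E_\omega\ge\frac{\rho\tau^2}{r_+H(H-\tau)} .$$

For part 2, the bound on $N$ keeps $a$ and $(H-1)\nu_2$ bounded as $H\to\infty$. The constraint gives $(H-1)\nu_2=\tau-D_0(a)+o(1)$. Conversely, every $a$ with $D_0(a)\le\tau$ is feasible for large $H$. So every limit point of $a$ minimizes $[a+\eta(\tau-D_0(a))]L_0(a)$.

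This minimizer is unique, because the first factor is positive and strictly convex and $1/L_0$ is concave. It is positive, because the derivative at zero is $(1-\eta(1+q))(1+\rho)-\eta\tau\langle r^2\rangle<0$.

Finally $(H-1)\nu_2^2\to0$, so the errors tend to $\mathcal E_\omega(a_\infty,0,0)$. These are the single-head errors at the ridge $\lambda_{\rm eff}$ defined by $\lambda_{\rm eff}a_\infty+D_0(a_\infty)/\tau=1$. Since $D_0<1$, this ridge is positive for $\tau\ge1$. ∎
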